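# ON HELLINGER STOPPING RULES AND MINIMAX TESTING UNDER BOUNDED LIKELIHOOD RATIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how long one must sample before a density estimate can be certified to a given Hellinger accuracy. For any model whose likelihood ratios are bounded by a constant $B$, we characterize when this is possible and find the least expected stopping time at each density, up to factors of order $B$ in time and a factor of two in accuracy. The answer is expressed through a capacity. It rests on a converse to the chi-square method of minimax testing: for an arbitrary set of alternatives with likelihood ratios at most $B$, the chi-square lower bound is attained, up to a constant factor, once the sample size is multiplied by a constant times $B$. No convexity, symmetry, smoothness or entropy condition is needed. For normal means the converse holds for every set of alternatives, with absolute constants.

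*AMS 2000 subject classifications.* Primary 62G10, 62L12; Secondary 62G07, 62C20.

*Keywords.* Capacity, density estimation, Hellinger distance, minimax testing, second moment method, stopping rule.

## 1. INTRODUCTION

Let $\mathcal F$ be a family of densities with respect to a $\sigma$-finite measure whose $L_1$ space is separable. Observations $X_1,X_2,\ldots$ are drawn independently from an unknown $f\in\mathcal F$, and error is measured by

$$H(f,g)=\left\{\int\left(\sqrt f-\sqrt g\right)^2\right\}^{1/2}.$$

An *$(\varepsilon,\delta)$-rule* is a stopping time $N$ together with an estimate $\widehat f$, based on $X_1,\ldots,X_N$, such that

$$P_f(N<\infty)=1\quad\text{and}\quad P_f\{H(\widehat f,f)>\varepsilon\}\le\delta\qquad\text{for all }f\in\mathcal F.$$

Our purpose is to find when such rules exist and how small $E_fN$ can be.

Nicoleris and Walker (2003) sought to avoid the entropy condition of van de Geer (1993). They showed that the average $f^n$ of the successive maximum likelihood estimates $\widehat f_i$ satisfies

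$$\frac12H^2(f^n,f)\le\frac1{2n}\sum_{i=1}^n\log\frac{\widehat f_i(X_i)}{\widehat f_{i-1}(X_i)}+\varepsilon_n,$$

where $\varepsilon_n$ has mean zero and variance at most $1/n$. They proposed to stop when the observable term is small. This leaves open for which models any rule can stop, and what takes the place of entropy in deciding how soon.

The relevant quantity is the following. Let $A$ be a set of densities bounded by a multiple of $f$, and put

$$\langle g,h\rangle_f=\int\frac{(g-f)(h-f)}f,\qquad \Lambda(t;f,A)=\inf_\pi\log\iint e^{t\langle g,h\rangle_f}\,\pi(dg)\,\pi(dh).$$

The infimum is over finitely supported probability measures on $A$. We call the double integral the *energy* of $\pi$, so that $e^{-\Lambda}$ is a capacity of $A$. Define

$$A(f,\varepsilon)=\{g\in\mathcal F:H(g,f)>\varepsilon\},\qquad \tau(f,\varepsilon,\delta)=\inf\{t>0:\Lambda(t;f,A(f,\varepsilon))\ge\log(1/\delta)\},$$

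with $\tau=0$ if $A(f,\varepsilon)$ is empty. When the likelihood ratios in $\mathcal F$ are bounded by $B$, we show that the infimum of $E_fN$ over all $(\varepsilon,\delta)$-rules lies between constant multiples of $\tau(f,2\varepsilon,\delta)/B$ and $B\tau(f,\varepsilon,\delta)$. The upper bound requires $\tau(\cdot,\varepsilon,\delta)$ to be finite on $\mathcal F$.

That honest error statements depend on testing is well known; see, for example, Hoffmann and Nickl (2011). The difficulty lies in the testing problem itself. Write

$$\beta_n(f,A)=\inf_\phi\max\Big\{E_f\phi,\ \sup_{g\in A}E_g(1-\phi)\Big\},$$

where $\phi$ ranges over randomized tests based on $n$ observations. The classical general answer is a total variation distance to a convex hull of product measures (Kraft, 1955), which can rarely be evaluated. Whether $\beta_n\to0$ is a topological question (Le Cam and Schwartz, 1960; Ermakov, 2017). Entropy gives upper bounds (Le Cam, 1973; Birgé, 1983), but these are often of the wrong order.

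The standard lower bound comes from the energy. This is the chi-square, or second moment, method (Ingster and Suslina, 2003). Matching tests have been found for particular geometries: see Baraud (2002), Addario-Berry *et al.* (2010), Valiant and Valiant (2017), Wei and Wainwright (2020) and Jia and Polyanskiy (2025). A second moment can be dominated by rare samples, and so the likelihood ratio is often truncated first, as in Butucea and Ingster (2013).

We prove that, for alternatives bounded by $Bf$, the untruncated method with the best prior always gives the right sample size within a factor of order $B$. We know of no earlier converse for arbitrary sets of alternatives. An analogue in probability is the description of hitting probabilities by capacity in Benjamini *et al.* (1995).

Section 2 contains the two theorems. Section 3 gives consequences, including the normal means and Bayes versions, and Section 4 works out an example.

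## 2. THE RESULT

We need four lemmas and some preliminary facts. Suppose $A$ is non-empty and $g\le Bf$ for all $g\in A$, and abbreviate $\Lambda(t;f,A)$ to $\Lambda(t)$. With $u_g=g/f-1\in L_2(P_f)$,

$$\iint\langle g,h\rangle_f^k\,\pi(dg)\,\pi(dh)=\Big\|\int u_g^{\otimes k}\,\pi(dg)\Big\|^2\ge0.\tag{2.1}$$

Hence every energy is at least one and is non-decreasing in $t$. From $\langle g,g\rangle_f\le B$ and Jensen's inequality,

$$0\le\Lambda(t)\le Bt,\qquad\Lambda(at)\ge a\Lambda(t)\quad(a\ge1).\tag{2.2}$$

In particular, $\tau(f,\varepsilon,\delta^a)\le a\,\tau(f,\varepsilon,\delta)$ for $a\ge1$.

We use two forms of reverse hypercontractivity. For $h\ge0$ let $\|h\|_a=(Eh^a)^{1/a}$ and $\|h\|_0=\exp E\log h$. Let $b<a<1$.

(R1) (Borell, 1982.) For the standard normal law on $\mathbb R^d$, the operator $U_\rho h(x)=Eh(\rho x+\sqrt{1-\rho^2}Z)$ satisfies $\|U_\rho h\|_b\ge\|h\|_a$ if $\rho^2\le(1-a)/(1-b)$.

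(R2) (Mossel *et al.*, 2013.) On a product probability space, let $T_\rho$ be the Markov operator which independently keeps each coordinate with probability $\rho$ and otherwise resamples it. Then $\|T_\rho h\|_b\ge\|h\|_a$ if $\rho\le(1-a)/(1-b)$.

Throughout, $Z,Z',Z''$ are independent standard normal vectors in $\mathbb R^d$, and $W=Z+iZ'$. The first lemma is an elementary small ball estimate for polynomials; compare Carbery and Wright (2001).

LEMMA 1. *If $Q$ is a complex polynomial on $\mathbb C^d$ of degree at most $k$, then*

$$P\{|Q(W)|\ge16^{-k}|Q(0)|\}\ge1/2.$$

PROOF. We may assume $k\ge1$ and $Q(0)=1$. Let $\omega$ be uniform on $[0,2\pi]$ and independent of $W$, so that $e^{i\omega}W$ has the law of $W$. Given $W$, factorize $Q(\zeta W)=\prod_{j=1}^k(1-a_j\zeta)$, where some $a_j$ may vanish. The inequality of arithmetic and geometric means gives

$$|Q(e^{i\omega}W)|^{-1/(2k)}\le\frac1k\sum_{j=1}^k|1-a_je^{i\omega}|^{-1/2}.$$

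Now $|1-re^{i\omega}|\ge|\sin\omega|$ for real $r$, and $E|\sin\omega|^{-1/2}\le\int_0^1x^{-1/2}dx=2$. So the left side has mean at most 2. It therefore exceeds 4 with probability at most $1/2$. □

The second lemma constructs a test for normal means. We add imaginary noise, a device used for unbiased estimation by Stefanski (1989), and split the energy by degree, as in Kunisky *et al.* (2019). Lemma 1 loses a factor $16^k$ at degree $k$, and a constant reduction of the noise repays this at all degrees at once.

LEMMA 2. *Let $\Theta\subset\mathbb R^d$ be finite and non-empty, and let*

$$e^\lambda=\min_\pi\sum_{\theta,\theta'\in\Theta}\pi(\theta)\pi(\theta')e^{\theta\cdot\theta'}.$$

*If $Y\sim N(\theta,2^{-13}I)$, there is a test of $\theta=0$ against $\theta\in\Theta$ with all error probabilities at most $4e^{-\lambda/2}$.*

PROOF. Let $\pi$ attain the minimum. For $z\in\mathbb C^d$, with the dot product extended bilinearly, put

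$$F_k(z)=\frac1{k!}\sum_{\theta'}\pi(\theta')(z\cdot\theta')^k,\qquad S(z)=\sum_{k\ge0}32^{2k}|F_k(z)|^2.$$

Take $\sigma^2=2^{-11}$. Expanding the identity $E\exp(a\,W\cdot\theta+b\,\overline W\cdot\theta')=\exp(2ab\,\theta\cdot\theta')$ gives

$$E\,(W\cdot\theta)^k(\overline W\cdot\theta')^k=k!\,(2\theta\cdot\theta')^k.$$

Therefore

$$ES(\sigma W)=\sum_{k\ge0}\frac{(2^{11}\sigma^2)^k}{k!}\sum_{\theta,\theta'}\pi(\theta)\pi(\theta')(\theta\cdot\theta')^k=e^\lambda.\tag{2.3}$$

Now fix $\theta\in\Theta$. Moving $\pi$ towards the point mass at $\theta$ cannot lower the energy, so

$$\sum_{k\ge0}F_k(\theta)=\sum_{\theta'}\pi(\theta')e^{\theta\cdot\theta'}\ge e^\lambda.$$

Hence $|F_k(\theta)|\ge2^{-k-1}e^\lambda$ for some $k$. Lemma 1, applied to $w\mapsto F_k(\theta+\sigma w)$, gives

$$P\{S(\theta+\sigma W)\ge e^{2\lambda}/4\}\ge1/2.\tag{2.4}$$

Define $\varphi(y)=P\{S(y+i\sigma Z')\ge e^{2\lambda}/4\}$ for $y\in\mathbb R^d$. By (2.3), Markov's inequality and (2.4),

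$$E\varphi(\sigma Z)\le4e^{-\lambda},\qquad E\varphi(\theta+\sigma Z)\ge1/2\quad(\theta\in\Theta).$$

It remains to balance the two errors. Write $Y=\theta+\sigma Z/2$ and put $\psi(y)=E\varphi(y+\sqrt3\,\sigma Z''/2)$. Then $E_0\psi(Y)\le4e^{-\lambda}$. For $\theta\in\Theta$, apply (R1) to $h(x)=\varphi(\theta+\sigma x)$ with $\rho=a=1/2$ and $b=-1$. Since $\sqrt h\ge h$,

$$E_\theta\{1/\psi(Y)\}\le\{E\sqrt{h(Z)}\}^{-2}\le4.$$

Reject when $\psi(Y)>e^{-\lambda/2}$. Markov's inequality bounds both errors by $4e^{-\lambda/2}$. □

The third lemma passes from normal observations to counts. Asymptotic equivalence (Nussbaum, 1996) cannot be used, since it fails without smoothness (Brown and Zhang, 1998). We compare variances instead, in the spirit of the less noisy ordering of channels (Makur and Polyanskiy, 2018).

LEMMA 3. *Let $p\in\mathbb R^d$ be a probability vector with positive entries, let $B\ge1$, and let $\mathcal Q$ be a finite set of probability vectors with $q_j\le Bp_j$ for all $j$. Put $u_j(q)=(q_j-p_j)/\sqrt{p_j}$. Suppose a test of $q=p$ against $q\in\mathcal Q$, based on $Y\sim N(u(q),s^{-1}I)$, has all errors less than $\eta$. Then some test based on independent Poisson variables $M_j$ with means $\nu_j=Bsq_j$ has all errors less than $4\eta$.*

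PROOF. Polynomials are dense in $L_2$ of a finite normal mixture. Approximating the given test, we obtain a polynomial $\psi$ with

$$E_p\psi(Y)^2<\eta,\qquad E_q\{1-\psi(Y)\}^2<\eta\quad(q\in\mathcal Q).\tag{2.5}$$

Its mean $G(u)=E\psi(u+s^{-1/2}Z)$ is a polynomial in $u$, and hence in $\nu_j=Bs(p_j+\sqrt{p_j}\,u_j)$. In the latter polynomial replace each power $\nu_j^k$ by $M_j(M_j-1)\cdots(M_j-k+1)$. The resulting statistic $T$ has mean $G$.

Parseval's identity for the Hermite and Charlier polynomials (see Morris, 1983) gives the finite sums over multi-indices

$$\operatorname{Var}\psi(Y)=\sum_{\alpha\ne0}\frac{s^{-|\alpha|}}{\alpha!}(\partial_u^\alpha G)^2,$$

$$\operatorname{Var}T=\sum_{\alpha\ne0}\frac{\nu^\alpha}{\alpha!}(\partial_\nu^\alpha G)^2=\sum_{\alpha\ne0}\frac1{\alpha!}\prod_j\Big(\frac{q_j}{Bsp_j}\Big)^{\alpha_j}(\partial_u^\alpha G)^2.$$

Thus $\operatorname{Var}T\le\operatorname{Var}\psi(Y)$ at $p$ and at every $q\in\mathcal Q$. So (2.5) holds with $T$ in place of $\psi(Y)$, and we reject when $T>1/2$. □

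The last lemma is needed for the lower bound on stopping times. Write $K(P,Q)=\int\log(dP/dQ)\,dP$ and $P_\pi^n=\int P_g^n\,\pi(dg)$.

LEMMA 4. *Let $B\ge2$ and let $A$ be non-empty, with $f/B\le g\le Bf$ for all $g\in A$. Then*

$$\inf_\pi K(P_f^n,P_\pi^n)\le B\Lambda(4n).$$

PROOF. Put $a=1/B$ and $\rho=1-a\ge1/2$. Each $\widetilde g=(g-af)/\rho$ is a density. Define

$$L=\int\prod_{i=1}^n\frac{g(X_i)}{f(X_i)}\,\pi(dg),\qquad\widetilde L=\int\prod_{i=1}^n\frac{\widetilde g(X_i)}{f(X_i)}\,\pi(dg).$$

Under $P_f^n$ we have $L=T_\rho\widetilde L$. So (R2) with $b=0$ gives $E_f\log L\ge B\log E_f\widetilde L^a$. By Hölder's inequality,

$$1=(E_f\widetilde L)^{2-a}\le E_f\widetilde L^a\,(E_f\widetilde L^2)^{1-a}.$$

Consequently

$$K(P_f^n,P_\pi^n)\le B\log E_f\widetilde L^2=B\log\iint(1+\rho^{-2}\langle g,h\rangle_f)^n\,\pi(dg)\,\pi(dh).$$

The bracket equals $\int\widetilde g\,\widetilde h/f$ and so is non-negative. The double integral is therefore at most the energy at $n/\rho^2\le4n$. □

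We can now state the converse to the chi-square method.

THEOREM 1. *Let $f$ be a density and $A$ any non-empty set of densities with $g\le Bf$ for all $g\in A$. Then, for every $n\ge1$,*

$$\frac14\exp\{-\Lambda(n)\}\le\beta_n(f,A)\le18\exp\Big\{-\Lambda\Big(\frac n{2^{15}B}\Big)\Big\},$$

*and some test has all its errors bounded by the right side.*

PROOF. The lower bound is the usual one. If $\phi$ has errors at most $\beta\le1/2$ and $L=dP_\pi^n/dP_f^n$, then

$$\frac14\le(E_f\phi L)^2\le\beta E_fL^2=\beta\iint(1+\langle g,h\rangle_f)^n\,\pi(dg)\,\pi(dh).$$

The last integral is at most the energy at $n$.

For the upper bound put $t=n/(2^{15}B)$. The tests form a weak-* compact subset of $L_\infty(P_f^n)$, and each constraint on an error probability is closed. By the finite intersection property, it suffices to obtain errors at most $18e^{-\Lambda(t)}$ against each finite $A_0\subset A$. By (2.2), the least energy of $A_0$ at $2t$ is at least $e^{2\Lambda(t)}$.

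Take a finite partition of the sample space into cells of positive $P_f$-probability. Let $p$ and $q^g$ be the cell probabilities under $f$ and $g$, so that $q_j^g\le Bp_j$. Then $u(q^g)\cdot u(q^h)$ is the inner product of the conditional expectations of $u_g$ and $u_h$ given the partition. By choice of the partition, it can be made arbitrarily close to $\langle g,h\rangle_f$ for all $g,h\in A_0$.

Apply Lemma 2 to the vectors $\sqrt{2t}\,u(q^g)$. For a sufficiently fine partition, it gives a test based on $N(u(q),s^{-1}I)$, with $s=2^{14}t$, whose errors are less than $(17/4)e^{-\Lambda(t)}$. Lemma 3 then gives a test with errors less than $17e^{-\Lambda(t)}$, based on the cell counts of a sample whose size is Poisson with mean $Bs=n/2$.

Generate this Poisson size independently of the data. Use the test if the size is at most $n$, and accept otherwise. By Chernoff's bound and (2.2), this adds at most $e^{-n/6}\le e^{-\Lambda(t)}$ to each error. □

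THEOREM 2. *Suppose $g\le Bf$ for all $f,g\in\mathcal F$, where $B\ge2$. Let $\varepsilon>0$ and $0<\delta\le1/4$.*

*(i) Every $(\varepsilon,\delta)$-rule satisfies*

$$E_fN\ge\frac{\tau(f,2\varepsilon,\delta)}{160B}\qquad\text{for all }f\in\mathcal F.$$

*(ii) Suppose $\tau(f,\varepsilon,1/4)<\infty$ for all $f\in\mathcal F$, and choose any $f^*\in\mathcal F$. There are positive integers $j(f)$, not depending on $\delta$, with $j(f^*)=1$, such that a single $(\varepsilon,\delta)$-rule satisfies*

$$E_fN\le CB\,\tau\big(f,\varepsilon,\delta/j(f)\big)\qquad\text{for all }f\in\mathcal F.$$

*Here $C$ is an absolute constant. The right side is at most $2CB\,\tau(f,\varepsilon,\delta)$ whenever $\delta\le1/j(f)$.*

*(iii) The following are equivalent: (a) rules exist for all $\varepsilon$ and $\delta$; (b) all the numbers $\tau(f,\varepsilon,\delta)$ are finite; (c) every sequence in $\mathcal F$ whose distributions converge setwise to that of some $f\in\mathcal F$ also converges to $f$ in Hellinger distance.*

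PROOF. (i) Assume $A=A(f,2\varepsilon)$ is non-empty, and take any $n$ with $P_f(N>n)\le1/4$. The event $\{N\le n,\ H(\widehat f,f)\le\varepsilon\}$ has probability at least $1/2$ under $f$, and at most $\delta$ under every $g\in A$. By data processing, for every $\pi$ on $A$,

$$K(P_f^n,P_\pi^n)\ge\frac12\log\frac1{4\delta(1-\delta)}\ge\frac1{10}\log\frac1\delta.$$

The last step holds because $4\delta^{4/5}(1-\delta)\le1$ for $\delta\le1/4$. Lemma 4 and (2.2) give $\Lambda(40Bn)\ge\log(1/\delta)$, that is,

$$\tau(f,2\varepsilon,\delta)\le40Bn.\tag{2.6}$$

If $E_fN<\infty$, we may take $n=\lfloor4E_fN\rfloor$.

(ii) If some $A(g,\varepsilon)$ is empty, report $g$ without sampling. Otherwise, for $l=0,1,\ldots$, let $t_l(f)$ be the least number of the form $2^k$, $k\in\mathbb Z$, at which $\Lambda(\cdot\,;f,A(f,\varepsilon))\ge2^l$. By (2.2) it exists, and

$$2^l/B\le t_l(f)\le t_{l+1}(f)\le2t_l(f).$$

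Thus $t_l(f)/2^l$ is a non-increasing sequence of powers of two which is bounded away from zero, so it is eventually constant. Only countably many sequences $(t_l(f))_{l\ge0}$ can therefore occur. Call this sequence the *type* of $f$.

The model is Hellinger separable, and $\langle f,f\rangle_g\le4BH^2(f,g)$. Covering each type separately, we find $g_1=f^*,g_2,\ldots$ in $\mathcal F$ such that each $f$ has an index $j=j(f)$ for which $g_j$ has the same type as $f$ and

$$\langle f,f\rangle_{g_j}\le\{2^{17}Bt_0(f)\}^{-1}.\tag{2.7}$$

We take $j(f^*)=1$.

Put $n_{jl}=\lceil2^{15}Bt_l(g_j)\rceil\le2^{16}Bt_l(g_j)$. Theorem 1, with its test thresholded at $1/2$, gives a non-randomized test of $g_j$ against $A(g_j,\varepsilon)$ which uses the first $n_{jl}$ observations and has errors at most $36\exp(-2^l)$. Let $l_j$ be the least $l$ with $2^l\ge\log(144j^2/\delta)$.

The rule performs test $(j,l)$ at time $n_{jl}$, for every $j$ and every $l\ge l_j$. It stops as soon as a test accepts and reports the corresponding $g_j$, taking the least $j$ if there are several. Under any member of $\mathcal F$, the probability of an error larger than $\varepsilon$ is at most

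$$\sum_j\sum_{l\ge l_j}36\exp(-2^l)\le\sum_j\frac\delta{2j^2}<\delta.$$

Now fix $f$ and let $j=j(f)$. By (2.7), $n_{jl}\langle f,f\rangle_{g_j}\le2^{l-1}$. For $l\ge l_j$, the event $N>n_{jl}$ requires test $(j,l)$ to reject, so the Cauchy–Schwarz inequality gives

$$P_f(N>n_{jl})\le\big\{36\exp(-2^l)\,(1+\langle f,f\rangle_{g_j})^{n_{jl}}\big\}^{1/2}\le6\exp(-2^{l-2}).$$

Hence $N$ is finite almost surely. Since $l_j\ge2$,

$$E_fN\le2^{16}Bt_{l_j}(f)\Big\{1+6\sum_{i\ge0}2^{i+1}\exp(-2^i)\Big\}.$$

Finally $2^{l_j}\le10\log(j/\delta)$, so $t_{l_j}(f)\le20\,\tau(f,\varepsilon,\delta/j)$. The last assertion of (ii) follows from (2.2), because $\delta/j\ge\delta^2$ when $\delta\le1/j$.

(iii) Inequality (2.6) shows that (a) implies (b), and (ii) gives the converse. To compare (b) and (c), fix $f$ and a non-empty $A=A(f,\varepsilon)$. The functions $u_g$ are uniformly bounded, so setwise convergence to $f$ is the same as weak convergence of $u_g$ to zero in $L_2(P_f)$.

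Suppose a sequence in $A$ converges in this way. For any $k$ and $\eta>0$, we can select $k$ of its terms with pairwise inner products at most $\eta$. The uniform measure on them has energy at most $e^{t\eta}+e^{tB}/k$. Hence $\Lambda\equiv0$ and $\tau=\infty$.

Suppose there is no such sequence. The weak topology is metrizable on bounded sets, so zero is outside the weak closure of $\{u_g:g\in A\}$. There are then an orthogonal projection $R$ of finite rank $r$ and an $\eta>0$ with $\|Ru_g\|\ge\eta$ on $A$. The operator $\Sigma=\int u_g\otimes u_g\,\pi(dg)$ satisfies $\eta^2\le\operatorname{tr}(R\Sigma)\le\sqrt r\,\|\Sigma\|_{HS}$. By (2.1), every energy is at least $1+t^2\eta^4/(2r)$, and so $\tau<\infty$. □

For fixed $\delta$, the rule in (ii) matches the lower bound, with the stated losses, at a density $f^*$ chosen in advance. For each other $f$ it does so once $\delta$ is small enough. Section 4 shows that $j(f)$ cannot be removed. We have not tried to optimize the constants, and we make no claim of computational efficiency.

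## 3. CONSEQUENCES OF MAIN RESULTS

### *3.1. A comparison principle*

Let $(f,A)$ and $(\widetilde f,\widetilde A)$ be two problems as in Theorem 1, possibly on different sample spaces. Suppose a map $g\mapsto\widetilde g$ from $A$ into $\widetilde A$ satisfies

$$\langle\widetilde g,\widetilde h\rangle_{\widetilde f}\le\langle g,h\rangle_f\qquad\text{for all }g,h\in A.$$

Then $\Lambda(t;\widetilde f,\widetilde A)\le\Lambda(t;f,A)$, and Theorem 1 yields

$$\beta_m(f,A)\le72\,\beta_n(\widetilde f,\widetilde A)\qquad\text{whenever }m\ge2^{15}Bn.$$

So, up to constants, raising the inner products can only make testing easier. This resembles Slepian's inequality.

Similarly, replacing each $g$ by $f+\gamma(g-f)$, with $0<\gamma\le1$, changes $\Lambda(t)$ to $\Lambda(\gamma^2t)$. The sample size needed for a given error level below $1/8$ is thus multiplied by $\gamma^{-2}$, up to factors depending only on $B$, whatever the shape of $A$.

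### *3.2. Normal means*

Let $Y\sim N(\theta,n^{-1}I)$, and test $\theta=0$ against an arbitrary non-empty $\Theta\subset\mathbb R^d$. Define $\Lambda$ with the Euclidean inner product. The second moment of a mixture likelihood ratio is then exactly the energy at $n$. Lemma 2, with the lower bound and compactness arguments in the proof of Theorem 1, gives

$$\frac14e^{-\Lambda(n)}\le\beta_n(0,\Theta)\le4e^{-\Lambda(n/2^{14})}.$$

No condition is placed on $\Theta$ or $d$.

In the combinatorial problem of Addario-Berry *et al.* (2010), the noise has unit variance and $\theta$ is $\mu$ times the indicator of an unknown member of a class of sets. For every class of non-empty sets, the critical value of $\mu$ is therefore within an absolute factor of the largest $\mu$ for which some distribution on the class satisfies

$$E\exp(\mu^2|S\cap S'|)\le2.$$

Here $S$ and $S'$ are independent draws from that distribution.

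### *3.3. Bayes estimator*

Assume the condition of Theorem 2, and let $A=A(f,\varepsilon)$ be non-empty. Let $\Pi$ be a prior on $\mathcal F$ with posterior $\Pi_n$, and put $D_n=K(P_f^n,P_\Pi^n)$. This is the quantity controlled by prior mass conditions. For $L=dP_\Pi^n/dP_f^n$ we have $E_f\log^+L\le1$, so

$$P_f(L\le e^{-x})\le(D_n+1)/x\qquad(x>0).\tag{3.1}$$

Let $\phi$ be the test of Theorem 1, and suppose $\lambda=\Lambda(n/(2^{15}B))>0$. As in Schwartz (1965), on the event $L>e^{-x}$,

$$\Pi_n(A)\le\phi+e^x(1-\phi)\int_A\prod_{i=1}^n\frac{g(X_i)}{f(X_i)}\,\Pi(dg).$$

Taking $x=\lambda/2$ gives

$$E_f\Pi_n(A)\le36e^{-\lambda/2}+2(D_n+1)/\lambda.$$

Conversely, fix $n$ and $D\ge1$. Give mass $e^{-D}$ to $f$, and the rest to a measure $\pi$ on $A$ with $K(P_f^n,P_\pi^n)\le B\Lambda(4n)+1$, which exists by Lemma 4. Then $D_n\le D$, and $\Pi_n(A)\le1/2$ forces $dP_\pi^n/dP_f^n\le e^{-D/2}$. Applying (3.1) to $\pi$,

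$$P_f\{\Pi_n(A)\le1/2\}\le2\{B\Lambda(4n)+2\}/D.$$

So, up to the rescaling of $n$, the capacity decides whether a bound on $D_n$ alone makes every posterior concentrate.

### *3.4. Convex models*

For convex models we can limit the worst case cost of not guessing $f$ in advance. Write $C_B$ for constants depending only on $B$.

PROPOSITION 1. *Let $\mathcal F$ be convex and satisfy the condition of Theorem 2, and suppose $\bar\tau=\sup_f\tau(f,\varepsilon,1/4)<\infty$. For $\delta\le1/4$ there is a $(C_B\varepsilon,\delta)$-rule with a fixed sample size of at most*

$$C_B\{\varepsilon^2\bar\tau^2+\varepsilon^{-2}\log(1/\delta)\}.$$

This quadratic relation between estimation and testing was observed for particular classes by Gerber and Polyanskiy (2024). Jia and Polyanskiy (2025) studied it for orthosymmetric convex sets of normal means.

PROOF. We use the theorem of Le Cam (1973) and Birgé (1983) in the following form. Suppose that, for each $r\ge r_0$, an $r/2$-separated subset of $\mathcal F$ in a Hellinger ball of radius $r$ has at most $e^D$ points. Then $C\{D+\log(1/\delta)\}/r_0^2$ observations give accuracy $Cr_0$ with probability at least $1-\delta$.

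Take $r_0=5B\varepsilon$, and let $S$ be a finite set of this kind with $D=\log|S|\ge4$. It suffices to show that $D\le C_B\varepsilon^4\bar\tau^2$.

Fix $f_*\in\mathcal F$ and use the Hilbert norm $\|v\|^2=\int v^2/f_*$, with inner product $(\cdot,\cdot)$. On $\mathcal F$ its distance lies between $2B^{-1/2}H$ and $2B^{1/2}H$. Shrinking $S$ towards one of its points, we may assume by convexity that it is $5B^{1/2}\varepsilon$-separated in norm, with diameter at most $\Delta=20B^{3/2}\varepsilon$.

Put $\kappa=D/(2\Delta^2)$, and let $c$ maximize

$$V(c)=\sum_{g\in S}\exp(-\kappa\|g-c\|^2)$$

over the Hilbert space. Projection onto the convex hull of $S$ increases no distance to $S$, so a maximizer exists in that hull, and hence in $\mathcal F$. Also $V(c)\ge e^{D/2}$.

Let $\pi(g)=\exp(-\kappa\|g-c\|^2)/V(c)$. The inequality $V(c+v)\le V(c)$ reads

$$\sum_{g\in S}\pi(g)e^{2\kappa(v,g-c)}\le e^{\kappa\|v\|^2}.$$

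For $h\in S$ choose $2\kappa v=t(h-c)f_*/c$, which has norm at most $tB\Delta$. It follows that the energy of $\pi$ relative to $c$ is at most $\exp\{t^2B^2\Delta^4/(2D)\}$.

At most one point of $S$ lies outside $A(c,\varepsilon)$, and its mass is at most $e^{-2}$. Removing it and renormalizing at most doubles the energy. For $t>\bar\tau$ we thus have

$$4\le2\exp\{t^2B^2\Delta^4/(2D)\},$$

which gives $D\le B^2\Delta^4\bar\tau^2$. □

### *3.5. Unbounded likelihood ratios*

The factor $B$ in Theorem 1 has the right order. Let $A$ consist of one density, equal to $Bf$ on a set of small $P_f$-probability $p$ and proportional to $f$ elsewhere. Then $\Lambda(t)\ge t(B-1)^2p$. On the other hand, the total variation distance between the two samples is at most $nBp$, so $\beta_n\ge1/4$ for $n\le1/(2Bp)$. Hence $2^{15}B$ cannot be replaced by $o(B)$, and the formula does not extend to unrestricted models.

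The existence question does have a general answer, which is classical in substance. For any $\mathcal F$, rules exist for all $\varepsilon$ and $\delta$ if and only if

$$\inf_n\beta_n(f,A(f,\varepsilon))<1/2$$

whenever $A(f,\varepsilon)$ is non-empty. For necessity, use the event in the proof of Theorem 2(i) with $n$ large.

For sufficiency, a test with errors bounded away from $1/2$ keeps this property when $f$ is replaced by any density in a small Hellinger ball around it. Countably many such balls cover $\mathcal F$. Averaging each test over independent blocks makes its errors uniformly as small as we please, by Hoeffding's inequality. For each ball choose a sequence of these tests, so that all the errors sum to at most $\delta$. Stop at the first acceptance and report the centre of that ball.

## 4. ILLUSTRATION

We consider an orthogonal series model. Divide $[0,1]$ into $m$ equal intervals. Let $\phi_k$ be $1$ on the left half of the $k$th interval, $-1$ on its right half, and zero elsewhere. Let $\mathcal C$ be any subgroup of $\{-1,1\}^m$, that is, any binary linear code. The model consists of the uniform density and

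$$g_c=1+\gamma\sum_{k=1}^mc_k\phi_k,\qquad c\in\mathcal C,$$

where $0<\gamma\le1/2$. We may take $B=3$. If $\varepsilon\le\gamma/5$, every $g_c$ is further than $2\varepsilon$ from the uniform density, so the factor of two in accuracy plays no part there.

At the uniform density the energy is convex in $\pi$ and invariant under $\mathcal C$, so the uniform measure minimizes it. With $s=t\gamma^2/m$,

$$\Lambda(t)=\log\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\exp\Big(s\sum_kc_k\Big)=m\log\cosh s+\log\sum_{w=0}^ma_w(\tanh s)^w.$$

Here $a_w$ counts the sets $J$ of size $w$ such that $\prod_{k\in J}c_k=1$ for all $c\in\mathcal C$. By Theorem 2, the solution of $\Lambda(t)=\log(1/\delta)$ is the least expected stopping time at the uniform density, up to absolute constants, for every code.

For the full cube this time is of order

$$\gamma^{-2}\Big\{\sqrt{m\log(1/\delta)}+\log(1/\delta)\Big\}.$$

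For the group formed by the $m$ rows of a Sylvester–Hadamard matrix, $\Lambda(t)=\log\{1+(e^{t\gamma^2}-1)/m\}$, and the order is $\gamma^{-2}\log(m/\delta)$.

The second case also shows why $j(f)$ is needed. The function $\sum_kc_k\phi_k$ has mean $\gamma$ under $g_c$ and mean zero under every other member of the model. Hoeffding's inequality gives $\beta_n(g_c,A(g_c,\varepsilon))\le e^{-n\gamma^2/8}$, and so, by Theorem 1,

$$\tau(g_c,\varepsilon,\delta)\le C\gamma^{-2}\log(1/\delta)\qquad\text{for every }c.$$

Suppose one rule has $E_{g_c}N\le n$ for all $c$. The $g_c$ are more than $2\varepsilon$ apart, so the rule identifies $c$ from $4n$ observations with probability at least $1/2$. Each $g_c$ has Kullback–Leibler divergence at most $\gamma^2$ from the uniform density, and Fano's inequality gives

$$4n\gamma^2\ge\tfrac12\log m-\log2.$$

Thus each $g_c$ can be certified in a time independent of $m$, but no single rule does this for all of them.

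## REFERENCES

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). "On combinatorial testing problems", *The Annals of Statistics*, **38**, 3063–3092.

Baraud, Y. (2002). "Non-asymptotic minimax rates of testing in signal detection", *Bernoulli*, **8**, 577–606.

Benjamini, I., Pemantle, R. and Peres, Y. (1995). "Martin capacity for Markov chains", *The Annals of Probability*, **23**, 1332–1346.

Birgé, L. (1983). "Approximation dans les espaces métriques et théorie de l'estimation", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **65**, 181–237.

Borell, C. (1982). "Positivity improving operators and hypercontractivity", *Mathematische Zeitschrift*, **180**, 225–234.

Brown, L. D. and Zhang, C.-H. (1998). "Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2", *The Annals of Statistics*, **26**, 279–287.

Butucea, C. and Ingster, Yu. I. (2013). "Detection of a sparse submatrix of a high-dimensional noisy matrix", *Bernoulli*, **19**, 2652–2688.

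Carbery, A. and Wright, J. (2001). "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$", *Mathematical Research Letters*, **8**, 233–248.

Ermakov, M. (2017). "On consistent hypothesis testing", *Journal of Mathematical Sciences*, **225**, 751–769.

Gerber, P. R. and Polyanskiy, Y. (2024). "Likelihood-free hypothesis testing", *IEEE Transactions on Information Theory*, **70**, 7971–8000.

Hoffmann, M. and Nickl, R. (2011). "On adaptive inference and confidence bands", *The Annals of Statistics*, **39**, 2383–2409.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, New York.

Jia, Z. and Polyanskiy, Y. (2025). "Testing and estimation in orthosymmetric Gaussian sequence model", arXiv preprint.

Kraft, C. (1955). "Some conditions for consistency and uniform consistency of statistical procedures", *University of California Publications in Statistics*, **2**, 125–141.

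Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). "Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio", arXiv:1907.11636.

Le Cam, L. (1973). "Convergence of estimates under dimensionality restrictions", *The Annals of Statistics*, **1**, 38–53.

Le Cam, L. and Schwartz, L. (1960). "A necessary and sufficient condition for the existence of consistent estimates", *The Annals of Mathematical Statistics*, **31**, 140–150.

Makur, A. and Polyanskiy, Y. (2018). "Comparison of channels: criteria for domination by a symmetric channel", *IEEE Transactions on Information Theory*, **64**, 5704–5725.

Morris, C. N. (1983). "Natural exponential families with quadratic variance functions: statistical theory", *The Annals of Statistics*, **11**, 515–529.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). "On reverse hypercontractivity", *Geometric and Functional Analysis*, **23**, 1062–1097.

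Nicoleris, T. and Walker, S. G. (2003). "On Hellinger consistent density estimation", *Journal of the Korean Statistical Society*, **32**, 261–270.

Nussbaum, M. (1996). "Asymptotic equivalence of density estimation and Gaussian white noise", *The Annals of Statistics*, **24**, 2399–2430.

Schwartz, L. (1965). "On Bayes procedures", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **4**, 10–26.

Stefanski, L. A. (1989). "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models", *Communications in Statistics: Theory and Methods*, **18**, 4335–4358.

Valiant, G. and Valiant, P. (2017). "An automatic inequality prover and instance optimal identity testing", *SIAM Journal on Computing*, **46**, 429–455.

van de Geer, S. (1993). "Hellinger consistency of certain nonparametric maximum likelihood estimators", *The Annals of Statistics*, **21**, 14–44.

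Wei, Y. and Wainwright, M. J. (2020). "The local geometry of testing in ellipses: tight control via localized Kolmogorov widths", *IEEE Transactions on Information Theory*, **66**, 5110–5129.
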